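# First-Order Methods for Convex Circuits: From a Proof of Convexity to an Accelerated Method

Claude

*Autonomous unpublished manuscript*

*We consider convex functions built from affine functions by monotone convex composition, the standard way of certifying convexity. We show that such a function can be minimized in $N$ passes through its formula with an error no larger than its second modulus of smoothness at scale $1/N$, where the scale is inflated only by the depth of the formula and by logarithms. This gives the rate $\widetilde O(1/N)$ for Lipschitz objectives and $\widetilde O(1/N^{1+\nu})$ for objectives with $\nu$-Hölder gradient. The constants are those of the objective itself: no norm, radius or smoothness constant of a subexpression enters. The rates improve on the black-box ones for every $\nu<1$ and are nearly optimal on the Euclidean ball.*

## 1 Introduction

A black-box first-order method minimizes an $L$-Lipschitz convex function over a high-dimensional unit ball at the rate $L/\sqrt N$, and no faster. Nesterov (2005) and Nemirovski (2004) showed that a suitable saddle-point representation improves the rate to $O(1/N)$. Juditsky and Nemirovski (2011) argue that this situation is typical, because a problem known to be convex must have some structure from which its convexity was deduced. In support, they give a calculus that carries bilinear saddle-point representations through sums, maxima and affine substitutions.

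This calculus supplies a representation, but not a good efficiency estimate. The constant in $O(1/N)$ depends on a distance-generating function for the resulting dual domain, and it can exceed $L$ by a power of the size of the formula. The same happens when the maxima are smoothed one by one, however the smoothing parameters are tuned (Section 3.3). It is therefore unclear whether a certificate of convexity is, by itself, enough to beat the black-box bound.

We show that it is enough whenever the certificate has moderate depth. Consider the problem

$$\mathrm{Opt}=\min_{x\in\mathcal X}f(x), \tag{1.1}$$

where $\mathcal X$ is a simple convex subset of the unit Euclidean ball, the simplex or the spectahedron. The second modulus of smoothness of $f$ is

$$\mu_f(r)=\max\{f(x+z)+f(x-z)-2f(x):\ x\in\mathcal X,\ \|z\|\le r\}. \tag{1.2}$$

Let $f$ be given by a depth-$d$ composition of arbitrary convex functions of a bounded number of variables, subject to the usual monotonicity rule. Our main result, Theorem 4.2, is that

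$$\textit{accuracy }\ \mu_f(1/m)\ \textit{ is reached in }\ \widetilde O(d\,m)\ \textit{ steps.}$$

Here $\widetilde O$ hides powers of the logarithms of $m$, of the dimension and of the size of the formula. Nothing depends on the magnitudes of the coefficients. The work per step is linear in the size of the formula, up to a polynomial in $d$ and these logarithms. For expressions built with the Juditsky–Nemirovski rules, the depth can always be made logarithmic.

Section 2 introduces the model. Section 3 treats globally Lipschitz objectives by an algorithm in which every node of the formula tunes its own regularization. Section 4 reduces the general case to this one. Earlier work is discussed in Section 5.

## 2 Convex Circuits

### 2.1 Circuits and Their Affine Minorants

A *convex circuit* on a Euclidean space $E$ is a finite acyclic directed graph with a root $o$. Each leaf $c$ carries an affine function $f_c$. Together the leaves form an affine mapping, whose matrix we denote by $A$. Every other node $v$, called a *gate*, has arcs to its *inputs* $c$ and computes

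$$f_v(x)=g_v\big((f_c(x))_c\big).$$

The *atom* $g_v$ is a finite convex function, nondecreasing in each argument that comes from a gate. The circuit computes the convex function $f=f_o$. Its *size* $S$ is the number of arcs, and its *depth* $d\ge1$ is the largest number of gates on a path. Subexpressions may be shared.

This is the composition rule of disciplined convex programming (Grant et al., 2006). It also covers input convex neural networks (Amos et al., 2017) and values of finite-horizon dynamic programs whose rewards are affine in $x$.

A *selection* $y$ assigns to every gate a vector $y_v=(y_{vc})_c$ from the domain of the conjugate $g_v^*$. By monotonicity, $y_{vc}\ge0$ when $c$ is a gate. A selection defines affine functions

$$\lambda^y_c=f_c\ \text{ for leaves},\qquad \lambda^y_v=\sum_c y_{vc}\lambda^y_c-g_v^*(y_v)\ \text{ for gates},\qquad \lambda^y:=\lambda^y_o .$$

By induction, $\lambda^y_v\le f_v$. Equality holds at $x$ if every $y_v$ is a subgradient of $g_v$ at $(f_c(x))_c$. We then call $y$ *tangent at $x$*.

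The weight of a path is the product of the numbers $y_{vc}$ along it. The *weight* $p_v\ge0$ of a gate is the total weight of the paths from $o$ to $v$. Thus $p_o=1$ and $p_c=\sum_vp_vy_{vc}$. Repeated substitution gives

$$a_v=r_v+\sum_{\text{gates }c}y_{vc}a_c\ \text{ for all gates }v\quad\Longrightarrow\quad a_o=\sum_vp_vr_v. \tag{2.1}$$

**Lemma 2.1.** *Let $y,y'$ be selections with weights $p,p'$, and let $\theta\in[0,1]$. There is a selection $y''$ with weights $p''=(1-\theta)p+\theta p'$ such that $\lambda^{y''}\ge(1-\theta)\lambda^y+\theta\lambda^{y'}$.*

*Proof.* Put $y''_v=[(1-\theta)p_vy_v+\theta p'_vy'_v]/p''_v$ when $p''_v>0$, and $y''_v=y_v$ otherwise. Then $p''$ satisfies the recursion for the weights of $y''$. By (2.1),

$$\lambda^y=\sum_vp_v\Big[\sum_{\text{leaves }c}y_{vc}f_c-g_v^*(y_v)\Big],$$

so the inequality follows from the convexity of $g_v^*$. $\square$

### 2.2 Domains and Regularizers

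The set $\mathcal X\subset E$ is nonempty, convex and compact, and is in one of two setups.

- **Ball.** Here $\|\cdot\|=\|\cdot\|_2$, the set $\mathcal X$ lies in the unit ball, $\omega(x)=\frac12\|x\|_2^2$, and $\Omega=1$.
- **Spectahedron.** Here $E$ consists of the symmetric $n\times n$ matrices of a given block-diagonal structure, $n\ge3$, and $\|\cdot\|$ is the nuclear norm. The set $\mathcal X\subset\{x\succeq0:\operatorname{Tr}x=1\}$ contains a positive definite matrix, $\omega(x)=\operatorname{Tr}(x\ln x)$, and $\Omega=\ln n$.

Diagonal matrices give the simplex. The $\ell_1$-ball and the nuclear-norm ball are linear images of these sets.

Let $V_x(u)=\omega(u)-\omega(x)-\langle\omega'(x),u-x\rangle$ and $x_0=\operatorname{argmin}_{\mathcal X}\omega$. Then $V_{x_0}\le\Omega$ on $\mathcal X$, and the diameter of $\mathcal X$ is at most $2$. We assume that it is easy to minimize over $\mathcal X$ a linear function plus a nonnegative multiple of $\omega$. We call this a *prox-step*.

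The gates also need regularizers. For a compact convex set $Y$, let $\|\cdot\|_Y$ be the norm with unit ball $Y-Y$, defined on the span of $Y-Y$, and let

$$|e|_Y=\max_{y,y'\in Y}\langle y-y',e\rangle .$$

For $\Theta\ge1$, a *$\Theta$-regularizer* for $Y$ is a continuous function $\rho:Y\to[0,\Theta]$ that is strongly convex, with modulus 1, with respect to $\|\cdot\|_Y$. Two examples suffice for us.

1. *Any $Y\subset\mathbb R^\ell$ admits $\Theta=\ell$.* John's theorem gives a Euclidean norm with $\|\cdot\|_Y\le|\cdot|\le\sqrt\ell\,\|\cdot\|_Y$. Take $\rho(y)=\frac12|y-y_0|^2$ with $y_0\in Y$.

2. *A simplex or spectahedron of order $\ell\ge2$, cut by one linear inequality, admits $\Theta=O(\ln\ell)$.* Write it as $Y=\{y\succeq0:\operatorname{Tr}y=1,\ \langle\Gamma,y\rangle\le b\}$, where $\Gamma\succeq0$ has a unit null vector $e$. If $b=0$, then $Y$ is a smaller uncut spectahedron, which is the case $\Gamma=0$, $b=1$. So let $b>0$ and $H=I+\Gamma/b$.

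   Suppose that $\operatorname{Tr}z=0$ and that $H^{1/2}zH^{1/2}$ has nuclear norm at most 1. Then $z=P-Q$ with $P,Q\succeq0$ and $\operatorname{Tr}(HP)+\operatorname{Tr}(HQ)\le1$. Adding $(1-\operatorname{Tr}P)ee^T$ to $P$ and to $Q$ gives two points of $Y$, so $\|z\|_Y\le1$. Since $\operatorname{Tr}(Hy)\le2$ on $Y$, we can take as $\rho$ an absolute constant times the matrix entropy of $H^{1/2}yH^{1/2}$, shifted to be nonnegative.

## 3 Circuits with Lipschitz Atoms

### 3.1 Assumptions and Setup

In this section we assume the following.

**A.** Each set $Y_v=\operatorname{dom}g_v^*$ is compact and is equipped with a $\Theta$-regularizer $\rho_v$.

**B.** We know $W>0$ such that $\langle\nabla\lambda^y-\nabla\lambda^{y'},z\rangle\le W\|z\|$ for all selections $y,y'$ and all $z\in E$.

If $f$ is $L$-Lipschitz on $E$, then so are its affine minorants, and **B** holds with $W=2L$.

Fix the number of steps $T$ and let $K=\lfloor\log_2T\rfloor+1$. Set

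$$\mathcal K=\{1\},\ \ \chi=1\quad\text{(ball)};\qquad \mathcal K=\{1,2,4,\dots,2^{K-1}\},\ \ \chi=2\sqrt{K+1}\quad\text{(spectahedron)},$$

and

$$\eta=\big(8dK\chi\sqrt\Theta\,W\big)^{-1},\qquad \Lambda_T=8K\chi\,(|\mathcal K|\,\Omega+1). \tag{3.1}$$

Thus $\Lambda_T=16K$ for the ball, and $\Lambda_T=O(1)K^{5/2}\ln n$ for the spectahedron.

### 3.2 The Algorithm

Step $t=1,\dots,T$ of the *circuit prox* algorithm (CP) builds a selection $y^t$, whose minorants we denote by $\lambda^t_v$, and a point $x_t\in\mathcal X$.

1. Process the gates from the leaves to the root. Gate $v$ forms the prediction $\hat u_{v,t}=(\lambda^t_c(x_{t-1}))_c$ and chooses

$$y^t_v\in\operatorname*{Argmax}_{y\in Y_v}\Big\{\Big\langle y,\ \hat u_{v,t}+\sum_{s<t}u_{v,s}\Big\rangle-t\,g_v^*(y)-\sigma_{v,t}\,\rho_v(y)\Big\},\qquad \sigma_{v,t}=\Big(\frac1\Theta\sum_{s<t}|u_{v,s}-\hat u_{v,s}|_{Y_v}^2\Big)^{1/2}. \tag{3.2}$$

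2. Compute $\nabla\lambda^t_o$ by a backward sweep, and set

$$x_t=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\eta\langle\nabla\lambda^t_o,x\rangle+\sum_{j\in\mathcal K,\ j\mid t}V_{x_{t-j}}(x)\Big\}. \tag{3.3}$$

3. Compute $u_{v,t}=(\lambda^t_c(x_t))_c$ for all gates by a forward sweep.

The output is $\bar x=T^{-1}\sum_{t=1}^Tx_t$. A step requires one multiplication by $A$, one by $A^T$, one prox-step, $O(S)$ arithmetic operations, and $O(1)$ *local problems* of the form (3.2) per gate.

**Proposition 3.1.** *Under assumptions **A** and **B**,*

$$f(\bar x)-\mathrm{Opt}\le\frac{d\sqrt\Theta\,\Lambda_T\,W}{T}. \tag{3.4}$$

*Proof.* $1^0$. *The regret of one gate.* Fix a gate and drop its index. Put

$$\ell_t(y)=\langle y,u_t\rangle-g^*(y),\qquad e_t=u_t-\hat u_t,\qquad q_t=\Big(\sum_{s\le t}|e_s|_Y^2\Big)^{1/2}.$$

We claim that

$$\sum_{t=1}^T[\ell_t(y)-\ell_t(y^t)]\le4\sqrt\Theta\,q_T\qquad\forall y\in Y. \tag{3.5}$$

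Let $\Phi_0=0$ and $\Phi_t=\max_Y\{\sum_{s\le t}\ell_s-\sigma_t\rho\}$. The objective $H_t$ of (3.2) is strongly concave with modulus $\sigma_t$. Hence, for $y\in Y$ and $a=\|y-y^t\|_Y\le1$,

$$\sum_{s\le t}\ell_s(y)-\sigma_t\rho(y)=H_t(y)+\langle y,e_t\rangle\le H_t(y^t)+\langle y^t,e_t\rangle+a|e_t|_Y-\tfrac12\sigma_ta^2 .$$

Since $\sigma_t$ is nondecreasing and $\rho\ge0$, we have $H_t(y^t)+\langle y^t,e_t\rangle\le\Phi_{t-1}+\ell_t(y^t)$. The sum of the last two terms is nonpositive when $|e_t|_Y=0$. Otherwise it is at most

$$\frac{|e_t|_Y^2}{\max[|e_t|_Y,2\sigma_t]}\le\frac{\sqrt\Theta\,|e_t|_Y^2}{\max[|e_t|_Y,2q_{t-1}]}\le\frac{\sqrt{5\Theta}\,|e_t|_Y^2}{2q_t}\le\sqrt{5\Theta}\,(q_t-q_{t-1}).$$

Therefore $\Phi_T\le\sum_t\ell_t(y^t)+\sqrt{5\Theta}\,q_T$. Also $\sum_t\ell_t(y)\le\Phi_T+\sigma_T\Theta\le\Phi_T+\sqrt\Theta\,q_T$. This proves (3.5).

$2^0$. *The regret of the circuit.* Let $y$ be tangent at $\bar x$, with weights $p_v$, and let $a_v=Tf_v(\bar x)-\sum_t\lambda^t_v(x_t)$. These quantities vanish at the leaves. At a gate,

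$$a_v=\sum_t[\ell_{v,t}(y_v)-\ell_{v,t}(y^t_v)]+\sum_cy_{vc}a_c .$$

Introduce the seminorms

$$h_v(z)=\max_{\text{selections }y',y''}\langle\nabla\lambda_v^{y'}-\nabla\lambda_v^{y''},z\rangle,$$

and put $z_t=x_t-x_{t-1}$. We have $e_{v,t}=(\langle\nabla\lambda^t_c,z_t\rangle)_c$. Considering selections that differ from $y^t$ only at $v$, we get $|e_{v,t}|_{Y_v}\le h_v(z_t)$. By (2.1) and (3.5),

$$a_o\le4\sqrt\Theta\sum_vp_v\Big(\sum_th_v(z_t)^2\Big)^{1/2}. \tag{3.6}$$

$3^0$. *The seminorms are summable.* Let $s_v(z)=\max_{y'}\langle\nabla\lambda_v^{y'},z\rangle$. Coefficients of gate inputs are nonnegative. Choosing maximizers from the leaves to the root therefore gives a single selection that attains all these maxima, and

$$s_v(z)=\max_{w\in Y_v}\sum_cw_cs_c(z).$$

Since $h_v(z)=s_v(z)+s_v(-z)$, and $h_c=0$ at the leaves, it follows that $h_v\ge\sum_{\text{gates }c}y_{vc}h_c$.

Let $p_v^{(i)}$ be the contribution to $p_v$ of the paths with $i$ arcs, $0\le i<d$. By the last inequality, $\sum_vp_v^{(i)}h_v(z)$ is nonincreasing in $i$. Hence

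$$\sum_vp_vh_v(z)\le d\,h_o(z)\le dW\|z\|\qquad\forall z\in E. \tag{3.7}$$

$4^0$. *From one direction to many.* We show that for every Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$,

$$a_o\le8dK\sqrt\Theta\,W\Big(\sum_t|z_t|^2\Big)^{1/2}. \tag{3.8}$$

For $j=1,2,4,\dots,2^{K-1}$, let $Z_j=\sqrt j\sum_t\delta_t\epsilon_tz_t$. Here the $\epsilon_t$ are random signs, the $\delta_t\in\{0,1\}$ have mean $1/j$, and all are independent. Then $\mathbf E|Z_j|^2=\sum_t|z_t|^2$.

Let $h$ be a seminorm, and let $\alpha_1\ge\dots\ge\alpha_T$ be the numbers $h(z_t)$ in decreasing order. With probability $1-(1-1/j)^j\ge\frac12$, some index $t$ among those of the $j$ largest values has $\delta_t=1$. In that event, Jensen's inequality in the remaining signs shows that the average of $h(Z_j)$ over the signs is at least $\sqrt j\,\alpha_j$. Thus

$$\Big(\sum_th(z_t)^2\Big)^{1/2}\le\Big(\sum_jj\alpha_j^2\Big)^{1/2}\le\sum_j\sqrt j\,\alpha_j\le2\sum_j\mathbf E\,h(Z_j).$$

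The vectors $Z_j$ do not depend on $h$. We apply this bound to each $h_v$ in (3.6) and use (3.7) under the expectation. This gives (3.8).

$5^0$. *The trajectory is short in a suitable Euclidean norm.* Let

$$M=\sum_{j\in\mathcal K}\ \sum_{1\le t\le T,\ j\mid t}V_{x_{t-j}}(x_t).$$

We claim that some Euclidean norm $|\cdot|\ge\|\cdot\|$ satisfies

$$\Big(\sum_t|z_t|^2\Big)^{1/2}\le\chi(1+M). \tag{3.9}$$

For the ball, take $|\cdot|=\|\cdot\|_2$. The left-hand side is then $\sqrt{2M}\le1+M$.

For the spectahedron, let $R_t=x_t^{1/2}$, and let $B_{j,t}=R_t-R_{t-j}$ for $j\in\mathcal K$, $j\mid t$. Expanding in the eigenbases of the two matrices and using $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, we get $\|B_{j,t}\|_F^2\le V_{x_{t-j}}(x_t)$.

By the binary expansion of $t$, the matrix $R_t$ is the sum of $R_0$ and at most $K$ of the matrices $B_{j,s}$, with distinct $j$. Therefore, for all $t\le T$,

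$$R_t^2\preceq D:=(K+1)\Big(x_0+\sum_{j,s}B_{j,s}^2\Big),\qquad\operatorname{Tr}D\le(K+1)(1+M).$$

Define a Euclidean norm by

$$|z|^2=2\operatorname{Tr}D\cdot\min\big\{\|PD^{-1/2}\|_F^2+\|D^{-1/2}Q\|_F^2:\ P,Q\in\mathbb R^{n\times n},\ P+Q=z\big\}.$$

The nuclear norm of $P$ is at most $\|PD^{-1/2}\|_F\sqrt{\operatorname{Tr}D}$, and similarly for $Q$. Hence $|\cdot|\ge\|\cdot\|$.

Next, $z_t=B_{1,t}R_t+R_{t-1}B_{1,t}$, and each $R_sD^{-1/2}$ has spectral norm at most 1. It follows that $\sum_t|z_t|^2\le4M\operatorname{Tr}D\le4(K+1)(1+M)^2$, which is (3.9).

$6^0$. *Conclusion.* Let $x_*$ solve (1.1). The optimality condition for (3.3) gives

$$\eta\langle\nabla\lambda_o^t,x_t-x_*\rangle\le\sum_{j\in\mathcal K,\ j\mid t}\big[V_{x_{t-j}}(x_*)-V_{x_t}(x_*)-V_{x_{t-j}}(x_t)\big].$$

We sum over $t$, telescope separately for each $j$, and use $\lambda^t_o(x_*)\le\mathrm{Opt}$. The result is

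$$\sum_t\lambda_o^t(x_t)-T\,\mathrm{Opt}\le(|\mathcal K|\Omega-M)/\eta .$$

By (3.8), (3.9) and (3.1), $a_o\le(1+M)/\eta$. When the two inequalities are added, $M$ cancels and we obtain (3.4). $\square$

### 3.3 Illustration I: Fixed Smoothing Is Not Enough

Let $q$ be a prime, and let $c$ run over the $q^2$ affine functions on the field $\mathbb F_q$. Consider

$$f(x,\xi)=\frac1q\sum_{i\in\mathbb F_q}\ \max_{j\in\mathbb F_q}\sum_{c:\,c(i)=j}(\xi_c+|x_c|)$$

on the unit Euclidean ball. For any choice of indices $j_i$, the numbers $n_c=\#\{i:c(i)=j_i\}$ satisfy $\sum_cn_c^2=q^2+q(q-1)$. Hence $f$ is 2-Lipschitz, and CP converges at the rate $O(1)\sqrt{\ln q}\,\ln(2T)/T$.

Now replace each maximum $\max_ja_j$ by $w\ln\sum_je^{a_j/w}$, with its own parameter $w>0$. Let $w_{ic}$ be the parameter used for $|x_c|=\max[x_c,-x_c]$ in the $i$th term. Suppose that the resulting function $\tilde f\ge f$ has $\tilde f(0)\le\epsilon\le\frac12$. Since $\tilde f(0)\ge q^{-2}\ln2\sum_{i,c}w_{ic}$, some $c$ satisfies $\sum_iw_{ic}\le\epsilon/\ln2$.

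At the point $(0,e_c)$, let $\pi_i$ be the weight that the $i$th smoothed maximum gives to $j=c(i)$. By convexity, $q^{-1}\sum_i\pi_i=\partial\tilde f/\partial\xi_c\ge\tilde f(0,e_c)-\tilde f(0)\ge\frac12$. At that point, therefore,

$$\frac{\partial^2\tilde f}{\partial x_c^2}=\frac1q\sum_i\frac{\pi_i}{w_{ic}}\ge\frac{(\sum_i\pi_i)^2}{q\sum_iw_{ic}}\ge\frac{q\ln2}{4\epsilon}.$$

So for every choice of the parameters, the standard efficiency estimate of smoothing is at least of order $\sqrt q/\epsilon$ steps. CP needs $\widetilde O(1/\epsilon)$ steps.

## 4 The General Case

### 4.1 Situation and Assumptions

Proposition 3.1 uses the behavior of $f$ on all of $E$. It excludes atoms such as squares and exponentials, and it gains nothing from smoothness. We now drop **A** and **B** and assume instead:

**C.1.** At most $k$ inputs of any gate are gates, where $k\ge2$ is a constant. The number of leaf inputs is not restricted.

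**C.2.** For every atom $g$, every nonempty set of the form $\{y:g^*(y)-\langle y,u\rangle\le\text{const}\}$ has a $\Theta$-regularizer.

The sets in **C.2** are compact because $g$ is finite. By Section 2.2, *both assumptions hold automatically, with $\Theta=k$, when all atoms have at most $k$ arguments*. Sums, maxima, $\ell_p$-norms and log-sum-exp of $\ell$ terms are binary trees of depth $O(\ln\ell)$. The largest eigenvalue of an affine $\ell\times\ell$ matrix function is admissible as a single atom, with $\Theta=O(\ln\ell)$.

From now on, a *local problem* is any one of the following operations on a single atom:

- computing a value or a subgradient;
- constructing the regularizer for a set in **C.2**;
- maximizing $\langle w,y\rangle-tg^*(y)-\sigma\rho(y)$ over such a set, with $t,\sigma\ge0$.

We work in real arithmetic and assume that local problems are solved exactly. For atoms with $O(1)$ arguments, they have dimension $O(1)$.

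### 4.2 Truncating a Circuit

Fix $x^\circ\in\mathcal X$, an integer $m\ge1$, and $\Delta>0$ with $\Delta\ge\mu_f(1/m)$. The *gap* of an affine minorant $\lambda$ of $f_v$ is $f_v(x^\circ)-\lambda(x^\circ)$.

Let $\lambda,\lambda'$ be affine minorants of $f$ with gaps $a,a'$. For $\|z\|\le1/m$ we have $\lambda(x^\circ+z)+\lambda'(x^\circ-z)\le2f(x^\circ)+\Delta$. Hence

$$\langle\nabla\lambda-\nabla\lambda',z\rangle\le m(a+a'+\Delta)\|z\|\qquad\forall z\in E. \tag{4.1}$$

Thus the minorants with gap $O(\Delta)$ satisfy **B** with $W=O(m\Delta)$. The difficulty is that a bound on the gap couples all the gates. The next proposition shows that the bound can nevertheless be imposed by a small circuit. Let

$$J=\big\lceil d\log_2(504\,k^dmS^2)\big\rceil,\qquad\widehat\Theta=\Theta+k\ln(J+2). \tag{4.2}$$

**Proposition 4.1.** *Under **C.1** and **C.2**, one can construct a circuit of depth at most $2d$ and size $O(1)(J+2)^{k+1}S$, computing a function $\hat f$, such that:*

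*(i) $\hat f\le f$, and the circuit satisfies **A** with $\widehat\Theta$ and **B** with $W=19m\Delta$;*

*(ii) $\hat f\ge\lambda^y-\Delta/8$ on $\mathcal X$ for every selection $y$ of the original circuit whose minorant has gap at most $\Delta$.*

*Proof.* $1^0$. *Gaps.* Let $y^\circ$ be tangent at $x^\circ$, with minorants $\lambda^\circ_v$. Put $u_v^\circ=(f_c(x^\circ))_c$ and

$$\gamma_v(w)=g_v^*(w)+g_v(u_v^\circ)-\langle w,u_v^\circ\rangle .$$

This function is convex and nonnegative, and it vanishes at $y^\circ_v$. For every selection,

$$\operatorname{gap}(\lambda^y_v)=\gamma_v(y_v)+\sum_{\text{gates }c}y_{vc}\operatorname{gap}(\lambda^y_c),\qquad\text{so}\qquad\operatorname{gap}(\lambda^y)=\sum_vp_v\gamma_v(y_v). \tag{4.3}$$

$2^0$. *The scale of each gate.* We define numbers $P_v\ge0$ and a selection $y^\#$, processing each gate after all its parents. Set $P_o=1$.

- If $P_v>0$, then for each gate input $c$ let $\bar y_{vc}$ be the maximum of $w_c$ over $\{w:\gamma_v(w)\le\Delta/P_v\}$. Let $y_v^\#$ be the average of the corresponding maximizers, or $y_v^\circ$ if $v$ has no gate inputs.
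- If $P_v=0$, set $y_v^\#=y_v^\circ$ and $\bar y_{vc}=y^\circ_{vc}$.

For a gate $c\ne o$, set $P_c=\sum_vP_v\bar y_{vc}$. Since $\bar y_{vc}/k\le y^\#_{vc}\le\bar y_{vc}$, and there are at most $S$ gates,

$$k^{-d}P_v\le p_v^\#\le P_v,\qquad\operatorname{gap}(\lambda^{y^\#})\le S\Delta. \tag{4.4}$$

We also claim that

$$\operatorname{gap}(\lambda^y)\le\Delta\quad\Longrightarrow\quad p_v\le P_v\ \text{ for all gates }v. \tag{4.5}$$

By induction from the root, it suffices to deduce $p_vy_{vc}\le P_v\bar y_{vc}$ from $p_v\le P_v$. This is trivial if $P_v=0$. Otherwise let $\alpha=p_v/P_v$ and $w=\alpha y_v+(1-\alpha)y_v^\circ$. By convexity and (4.3), $\gamma_v(w)\le\alpha\gamma_v(y_v)\le\Delta/P_v$. Hence $\alpha y_{vc}\le w_c\le\bar y_{vc}$, as required.

$3^0$. *The construction.* Call a gate *live* if $P_v>0$. Its set of *budgets* is

$$\mathcal B_v=\{0\}\cup\Big\{(1+1/d)^j\frac{\Delta}{SP_v}:\ j=0,\dots,J\Big\}.$$

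For the root we use the single budget $9\Delta$ instead.

A *split* $\beta$ at a live gate $v$ assigns a budget $\beta_c\in\mathcal B_c$ to each live input $c$. For a budget $b$ of $v$, define

$$Y_{v,b,\beta}=\Big\{w:\ \gamma_v(w)+\sum_{\text{live }c}w_c\beta_c\le b\Big\},$$

$$f_{v,b,\beta}=\max_{w\in Y_{v,b,\beta}}\Big\{\sum_{\text{live }c}w_cf_{c,\beta_c}+\sum_{\text{other }c}w_c\lambda_c^\circ-g_v^*(w)\Big\},\qquad f_{v,b}=\max_\beta f_{v,b,\beta}.$$

The last maximum is over the splits for which $Y_{v,b,\beta}$ is nonempty; the zero split is always among them. Let $\hat f=f_{o,9\Delta}$.

This is a convex circuit whose leaves are the affine functions $\lambda^\circ_c$. Each original gate produces at most $(J+2)^{k+1}$ gates $f_{v,b,\beta}$, and at most $J+2$ maxima with at most $(J+2)^k$ inputs each. This gives the stated depth and size. The sets $Y_{v,b,\beta}$ have the form required in **C.2**, and the entropy serves as the regularizer for the maxima. So **A** holds with $\widehat\Theta$.

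By induction, using the same calculation as in (4.3), every selection of the new circuit produces at node $(v,b)$ an affine minorant of $f_v$ with gap at most $b$. Thus $\hat f\le f$, and (4.1) with $a,a'\le9\Delta$ gives **B**. This proves (i).

$4^0$. *Nothing important is lost.* Let $\operatorname{gap}(\lambda^y)\le\Delta$. Mix $y$ with $y^\#$ by Lemma 2.1, taking $\theta=1/(56mS)$. By (4.4) and (4.5), the resulting selection $y''$ satisfies

$$\theta k^{-d}P_v\le p''_v\le P_v,\qquad\operatorname{gap}(\lambda^{y''})\le2\Delta .$$

In particular, $y''_{vc}=0$ whenever $v$ is live and $c$ is a gate that is not live.

Going from the leaves to the root, define $b_v$ for each live gate as the smallest number of the form $(1+1/d)^j\Delta/(SP_v)$, with $j\ge0$ an integer, such that

$$b_v\ge\gamma_v(y''_v)+\sum_{\text{live }c}y''_{vc}b_c . \tag{4.6}$$

Then

$$b_v\le(1+1/d)\Big[\gamma_v(y''_v)+\frac{\Delta}{SP_v}+\sum_{\text{live }c}y''_{vc}b_c\Big].$$

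Substituting repeatedly, we get

$$b_o\le(1+1/d)^d\sum_{\text{live }v}p''_v\Big[\gamma_v(y''_v)+\frac\Delta{SP_v}\Big]\le3e\Delta<9\Delta .$$

On the other hand, substituting (4.6) along the paths from $o$ to $v$ gives $b_o\ge p''_vb_v$. Hence $b_v\le9k^d\Delta/(\theta P_v)$, so the exponent $j$ in $b_v$ satisfies $(1+1/d)^j\le504\,k^dmS^2$. Since $(1+1/d)^d\ge2$, we have $j\le J$. Thus $b_v\in\mathcal B_v$ for every live $v\ne o$.

By (4.6), $y''_v\in Y_{v,b_v,\beta}$ for the split $\beta_c=b_c$. At the root this remains true with $9\Delta$ in place of $b_o$. By induction $f_{v,b_v}\ge\lambda_v^{y''}$, and so

$$\hat f\ge\lambda^{y''}\ge\lambda^y-\theta(\lambda^y-\lambda^{y^\#}).$$

Finally, $\mathcal X$ has diameter at most 2. By (4.1) and (4.4), on $\mathcal X$ we have

$$\lambda^y-\lambda^{y^\#}\le S\Delta+2m(S+2)\Delta\le7mS\Delta .$$

This proves (ii). $\square$

All the leaves of the new circuit are evaluated by one multiplication by $A$ and one sweep of the original circuit with slopes $y^\circ$. The transposed operation has the same cost, with $A^T$ in place of $A$. The truncation therefore adds no matrix-vector products to a step of CP.

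### 4.3 Algorithm CPt

We are given an integer $m\ge1$ and a number $\epsilon>0$ with $\epsilon\ge\mu_f(1/m)$. Let $T$ be the smallest positive integer such that

$$T\ge304\,d\,m\,\widehat\Theta^{1/2}\Lambda_T. \tag{4.7}$$

*Initialization.* Take a minorant $\lambda$ tangent at $x_0$. Let $x^\circ$ minimize $\lambda$ over $\mathcal X$, and set $\Delta=3m^2\epsilon$.

*Stage* (repeated while $\Delta>\epsilon$).

1. Build $\hat f$ for the current $x^\circ$ and $\Delta$.
2. Run $T$ steps of CP on $\hat f$, obtaining $\bar x$.
3. Replace $x^\circ$ by the point with the smallest value of $f$ among $x^\circ+\frac i{4m}(\bar x-x^\circ)$, $i=0,\dots,4m$. Replace $\Delta$ by $\Delta/2$.

The output is the final $x^\circ$.

**Theorem 4.2.** *Let $f$ be computed by a convex circuit of size $S$ and depth $d$ satisfying **C.1** and **C.2**, and let $\epsilon>0$ satisfy $\epsilon\ge\mu_f(1/m)$. Then CPt returns $x\in\mathcal X$ with $f(x)-\mathrm{Opt}\le\epsilon$ after*

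$$N=T\,\lceil\log_2(3m^2)\rceil=\widetilde O\big(d\sqrt\Theta\,m\big)$$

*steps. The average cost of a step is $O(1)$ multiplications by $A$ and $A^T$, $O(1)$ prox-steps, $O(J^{k+1})$ local problems per gate, and $O(J^{k+1}S)$ further operations. Here $J=O\big(d(d+\ln(mS))\big)$, and the constants depend only on $k$.*

*Proof.* The costs follow from Section 3.2 and Proposition 4.1, since the $4m+1\le T$ evaluations in item 3 are dominated by item 2. It remains to show that the algorithm maintains the relation

$$f(x^\circ)-\mathrm{Opt}\le\Delta. \tag{4.8}$$

$1^0$. *Initialization.* Let $z=(x^\circ-x_0)/(2m)$ and $F(i)=(f-\lambda)(x_0+iz)$. Then $F\ge0$ and $F(0)=0$. The second differences of $F$ at $i=0,\dots,2m-1$ are at most $\epsilon$. Hence $F(i+1)-F(i)\le(i+1)\epsilon$, and $F(2m)\le m(2m+1)\epsilon\le3m^2\epsilon$. Since $\lambda(x^\circ)\le\mathrm{Opt}$, relation (4.8) holds.

$2^0$. *A stage.* Assume (4.8) with $\Delta>\epsilon$. By Propositions 3.1 and 4.1(i) and by (4.7),

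$$\hat f(\bar x)\le\min_{\mathcal X}\hat f+\Delta/8\le\mathrm{Opt}+\Delta/8 .$$

By Proposition 4.1(ii),

$$\operatorname{gap}(\lambda^y)\le\Delta\quad\Longrightarrow\quad\lambda^y(\bar x)\le\mathrm{Opt}+\Delta/4. \tag{4.9}$$

Let $z=\bar x-x^\circ$ and $\varphi(s)=f(x^\circ+sz)$. Let $s_*$ minimize $\varphi$ on $[0,1]$, and put $x'=x^\circ+s_*z$. The directional derivatives at $x'$ satisfy the chain rule

$$f_v'(x';\pm z)=\max\Big\{\sum_cw_cf_c'(x';\pm z):\ w\in\partial g_v\big((f_c(x'))_c\big)\Big\}.$$

Choosing maximizers from the leaves to the root gives two selections tangent at $x'$. Their slopes along $z$ are the two endpoints of $\partial\varphi(s_*)$.

By the optimality of $s_*$, some convex combination of these two minorants is at least $\varphi(s_*)$ on the segment $[x^\circ,\bar x]$. By Lemma 2.1, some $\lambda^y$ has the same property. Its gap is at most $f(x^\circ)-\varphi(s_*)\le\Delta$. So (4.9) gives

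$$\varphi(s_*)\le\lambda^y(\bar x)\le\mathrm{Opt}+\Delta/4 .$$

$3^0$. *The grid.* If $s_*\in\{0,1\}$, it is a grid point. Otherwise $s_*$ minimizes $\varphi$ on all of $\mathbb R$, and the nearest grid point $s_*+\delta$ has $\|\delta z\|\le1/(4m)$. The second difference is a convex function of the step and vanishes at zero, so

$$\varphi(s_*+\delta)-\varphi(s_*)\le\varphi(s_*+\delta)+\varphi(s_*-\delta)-2\varphi(s_*)\le\tfrac14\mu_f(1/m)\le\Delta/4 .$$

In both cases the new point has error at most $\Delta/2$, which restores (4.8). $\square$

### 4.4 Illustration II: Rates of Convergence

**Hölder objectives.** Suppose that $\nu\in[0,1]$ and $\|f'(x)-f'(x')\|_*\le L_\nu\|x-x'\|^\nu$ for all subgradients at points within distance $1/m$ of $\mathcal X$. Then $\mu_f(1/m)\le2L_\nu m^{-1-\nu}$. Taking $m=\lceil(2L_\nu/\epsilon)^{1/(1+\nu)}\rceil$, we obtain the following.

**Corollary 4.3.** *In this situation, under **C.1** and **C.2** and for $\epsilon\le L_\nu$, an $\epsilon$-solution of (1.1) is found in*

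$$\widetilde O\Big(d\sqrt\Theta\,(L_\nu/\epsilon)^{1/(1+\nu)}\Big)$$

*steps.*

On the Euclidean ball, the optimal black-box exponent is $2/(1+3\nu)$ (Guzmán and Nemirovski, 2015; Nesterov, 2015). It is larger than $1/(1+\nu)$ for all $\nu<1$.

**Expressions of arbitrary depth.** Consider an expression tree built from atoms of affine arguments by the rules of Juditsky and Nemirovski (2011): affine substitution, nonnegative scaling, summation, direct summation and maximum. Move the scalings and substitutions to the bottom of the tree. What remains is a formula over the semiring $(\max,+)$.

A formula with $s$ operands over a commutative semiring has an equivalent circuit with $O(s)$ binary gates and depth $O(\ln s)$. This is the restructuring of Brent (1974), whose division-free case uses only the semiring laws. We obtain:

**Corollary 4.4.** *For such an expression of size $S$, whatever its depth, Proposition 3.1 and Theorem 4.2 apply with $d=O(\ln(2S))$. In particular, if the atoms have $O(1)$ arguments, accuracy $\mu_f(1/m)$ requires $\widetilde O(m)$ matrix-vector products and prox-steps, and $\widetilde O(mS)$ operations of dimension $O(1)$.*

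**Optimality.** Let $f(x)=\|Ax-b\|_2^{1+\nu}$ on the unit ball of $\mathbb R^n$, with $\|A\|\le1$. This function has a circuit with binary atoms and depth $O(\ln n)$, and $\mu_f(r)\le2r^{1+\nu}$.

Let $n$ be a sufficiently large multiple of $N$. For every deterministic method that uses $N$ multiplications by $A$ and $A^T$, there is an instance with $\mathrm{Opt}=0$ on which the output has $\|Ax-b\|_2\ge c/N$, where $c>0$ is an absolute constant (Nemirovski, 1992). Its error in $f$ is at least $(c/N)^{1+\nu}$. So in the ball setup, the number of matrix-vector products in Corollary 4.3 is optimal up to logarithmic factors for circuits of logarithmic depth, for every $\nu\in[0,1]$.

## 5 Notes and Remarks

1. The question comes from the introduction and the calculus of Juditsky and Nemirovski (2011). Rates $O(1/N)$ for nested sums and maxima are known through dilated distance-generating functions (Hoda et al., 2010; Farina et al., 2019b). They also follow from smoothed dynamic programming (Mensch and Blondel, 2018). In these approaches the constants depend on the representation, for example through the logarithm of the number of affine pieces, which can be proportional to $S$.

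2. The closest algorithm for general compositions is the sequential dual method, as developed by Zhang and Lan (2020). It also dualizes every layer and updates the layers from the inside out using predicted arguments. Its estimates involve constants of the individual layers. Zoll and Grimmer (2025) treat one level of composition with Hölder components, with the black-box exponents for those components. Xin and Deng (2026) obtain the exponent $1+\nu$ for a particular structured class, with a constant that involves the size and the norm of its matrix. To our knowledge, no bound for general circuits in terms of $f$ alone that beats the black-box rate was known, even for $\nu=0$.

3. Several ingredients are borrowed.
   - The decomposition in step $2^0$ of the proof of Proposition 3.1 is that of counterfactual regret minimization (Zinkevich et al., 2007) and regret circuits (Farina et al., 2019a).
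   - Inequality (3.5) is a standard optimistic, scale-free regret bound (Rakhlin and Sridharan, 2013; Orabona and Pál, 2018).
   - Pairing an optimistic player with one who moves second follows Wang and Abernethy (2018).
   - Step $4^0$ is a finite version of the argument behind the factorization theorem of Nikishin (1970), and step $5^0$ uses Rademacher–Menshov chaining.
   - The rounded budgets follow approximation schemes for the knapsack problem (Ibarra and Kim, 1975).
   - The truncation followed by a line search is related to the radial method of Renegar (2016).

4. The results have limits. The overhead $J^{k+1}$ makes CPt mainly a complexity result, whereas CP has no such overhead. We have not analyzed inexact solution of the local problems, and partial minimization is not among our rules. We claim optimality only for the ball; for simplex games fewer matrix-vector products are known to suffice (Karmarkar et al., 2026). We do not know whether the dependence on depth can be removed for deep circuits with shared subexpressions.
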